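# Structured Complexity of a Modified Quasi-Newton Method without Assumptions on the Model Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahbarnia, Monnet and Orban show that the regularized quasi-Newton method R2N accepts $O(\epsilon^{-3/2})$ steps of nonpositive curvature before the gradient norm falls below $\epsilon$, provided that the model Hessians are accurate along those steps. Their bound on the other steps is $O(\epsilon^{-2})$ at best and requires a growth condition. We dispense with both conditions for the classical Powell-symmetric-Broyden (PSB) update. If the Hessian is Lipschitz continuous, R2N with PSB matrices accepts $O(\epsilon^{-3/2})$ steps of nonpositive curvature from any initial matrix, and this order is attained. A simple variant needs $O(\epsilon^{-3/2})$ iterations in total and converges superlinearly. It evaluates one gradient per iteration, uses no second derivatives or finite differences, and requires no problem constants. For $\beta$-Hölder Hessians, the same variant needs $O(\epsilon^{-(2+\beta)/(1+\beta)})$ iterations. A second variant with momentum lowers the factor $n^{\beta/(1+\beta)}$ in the best gradient complexity known to us for $\beta<1$ to $n^{\beta/(2+\beta)}$. The results rest on a nuclear-norm inequality for the PSB update.

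## 1 Introduction

We study the unconstrained problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}$$
where $f$ is smooth and possibly nonconvex, and only $f$ and $\nabla f$ can be evaluated. The method R2N of Rahbarnia, Monnet and Orban [20] computes a step $s_k$ from a quadratic model with Hessian $B_k+\sigma_kI$, and performs a line search when it meets nonpositive curvature.

The main result of [20] counts separately the sets $\mathcal S_{\le0}(\epsilon)$ and $\mathcal S_{>0}(\epsilon)$ of accepted steps of nonpositive and positive curvature taken before $\|\nabla f(x_k)\|\le\epsilon$. The first satisfies $|\mathcal S_{\le0}(\epsilon)|=O(\epsilon^{-(2+\zeta)/(1+\zeta)})$ if
$$\|(\nabla^2f(x_k)-B_k)s_k\|\le C_H\|s_k\|^{1+\zeta},\qquad 0<\zeta\le1,\tag{1.2}$$
along those steps. The second satisfies $|\mathcal S_{>0}(\epsilon)|=O(\epsilon^{-2/(1-p)})$ if $\|B_k\|$ grows at most like the power $p<1$ of the number of such steps. For $p=1$ that bound is exponential in $\epsilon^{-2}$.

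To our knowledge, no classical secant update is known to satisfy (1.2), so the first bound does not cover quasi-Newton matrices in the usual sense. We show that the PSB update has an averaged accuracy property that replaces both hypotheses. Below, $n_*\in[1,n]$ compares the variation of $\nabla^2f$ in the nuclear and spectral norms, and $n_*=n$ is always admissible. We quote leading terms only. Our results are as follows.

- If $\nabla^2f$ is Lipschitz continuous, R2N with PSB matrices satisfies $|\mathcal S_{\le0}(\epsilon)|=O(n_*^{1/2}\epsilon^{-3/2})$ without (1.2) (Theorem 4.1). The exponent is sharp (Proposition 5.1).
- After a change to the step safeguard and to the update of $\sigma_k$, the same bound holds for *all* iterations, and hence for all evaluations. Neither a growth condition nor Lipschitz continuity of $\nabla f$ is needed (Theorem 6.3).
- If $\nabla^2f$ is only $\beta$-Hölder continuous, that variant needs $O(n_*^{\beta/(1+\beta)}\epsilon^{-(2+\beta)/(1+\beta)})$ iterations without knowing $\beta$ or any other constant. For $\beta=1$, it also converges superlinearly (Theorem 6.4).
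- With momentum and known constants, the factor $n_*^{\beta/(1+\beta)}$ becomes $n_*^{\beta/(2+\beta)}$ (Theorem 7.2).

### Related Research

The bound on $|\mathcal S_{>0}(\epsilon)|$ comes from Diouane, Habiboullah and Orban [8]. Condition (1.2) with $\zeta=1$ appears in the analysis of cubic regularization by Cartis, Gould and Toint [5]. With exact Hessians, regularized Newton methods attain the order $\epsilon^{-(2+\beta)/(1+\beta)}$ [11, 24, 27], which is optimal for broad classes of methods [4, 6].

Among methods that use only gradients, Jiang, Mokhtari and Patitucci [12] learn $B_k$ by online optimization and obtain $O(n^{1/4}\epsilon^{-13/8})$ for $\beta=1$. Marumo [14] obtains the same order, up to a logarithm, with a parameter-free method that combines momentum and a scaled PSB update. That is the best exponent we know of for an update of PSB type on nonconvex problems.

The exponent $3/2$ has been reached by other means. Doikov and Grapiglia [9] reuse finite-difference Hessians and obtain the factor $n^{1/2}$. Adil, Bullins, Sidford and Zhang [1] reduce it to $n^{1/3}$, up to logarithms. Mokhtari and Patitucci [16] reach that order with a quasi-Newton extragradient method based on certified reuse of curvature, and replace $n$ with a smaller parameter for structured Hessians. Section 7 is close in spirit to those two works, and we claim no improvement on [16] when $\beta=1$. For $\beta<1$, the best bound we know of is $O(n+n^{\beta/(1+\beta)}\epsilon^{-(2+\beta)/(1+\beta)})$, due to Zhou, Sugiyama and Suzuki [26, Theorem 5.2]. Theorem 7.2 improves it.

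The classical analysis of PSB uses the Frobenius norm and controls *squared* secant errors [2]. Trace potentials are known for updates that keep $B_k$ above the Hessian, which is enforced by corrections involving a smoothness constant [21, 23]. We apply a trace potential to a majorant of the error that exists only in the analysis. It controls *first powers* of the errors and leaves the update unaltered. To our knowledge, Theorem 6.3 is the first $O(\epsilon^{-3/2})$ bound for an unmodified classical update fed only with the method's own trial steps.

### Organization of the Paper

Section 2 states our assumptions and recalls R2N. Section 3 bounds the secant errors of PSB. We prove the structured bound in Section 4 and its sharpness in Section 5. Sections 6 and 7 present the two variants, and Section 8 discusses limitations.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm, i.e., the sum of the singular values. For symmetric $M$, we set $|M|:=(M^2)^{1/2}$, so that $-|M|\preceq M\preceq|M|$ and $\operatorname{tr}|M|=\|M\|_*$. We abbreviate $g_k:=\nabla f(x_k)$. The first index with $\|g_k\|\le\epsilon$ is $k_\epsilon$, with $k_\epsilon=\infty$ if there is none.

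## 2 Background

The following assumption is in force throughout.

**Problem Assumption 2.1.** *The function $f$ is $C^2$ and bounded below by $f_{\rm low}$. There are $L>0$, $0<\beta\le1$ and $1\le n_*\le n$ such that, for all $x,x'$,*
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^\beta,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|_*\le n_*L\|x-x'\|^\beta.$$

With $n_*=n$, the second inequality follows from the first, so it is no restriction. We measure the initial data by
$$\Delta_f:=f(x_0)-f_{\rm low},\qquad \Delta_B:=\|B_0-\nabla^2f(x_0)\|_*.$$

Both $n_*$ and $\Delta_B$ can be independent of $n$. Suppose that $f(x)=\frac12x^TAx+\frac1m\sum_{i=1}^m\psi_i(a_i^Tx)$, where $A=A^T$, $\|a_i\|\le1$, and each $\psi_i''$ is $\beta$-Hölder with constant $L$. Because $\|a_ia_i^T\|_*\le1$, we may take $n_*=1$, and $B_0=A$ gives $\Delta_B\le\max_i|\psi_i''(a_i^Tx_0)|$.

The models and the acceptance ratio at iteration $k$ are
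$$\varphi_k(s):=f(x_k)+g_k^Ts+\tfrac12s^TB_ks,\qquad m_k(s):=\varphi_k(s)+\tfrac12\sigma_k\|s\|^2,$$
$$\rho_k:=\frac{f(x_k)-f(x_k+s_k)}{\varphi_k(0)-\varphi_k(s_k)}.$$

**Algorithm 1 (R2N [20]).** Choose $0<\theta_1<1<\theta_2$, $0<\rho_L<\rho_U<1$, $0<\eta_1\le\eta_2<1$, $0<\gamma_3\le1<\gamma_1\le\gamma_2$ and $\kappa_1,\kappa_2>0$. Choose $x_0$, $\sigma_0>0$ and $\sigma_{\min}\in[0,\sigma_0]$. For $k=0,1,\dots$:

1. Choose $B_k=B_k^T$. Set $s_{k,\rm cp}:=-\alpha_{k,\rm cp}g_k$, where $\alpha_{k,\rm cp}:=\|g_k\|^2/(g_k^T(B_k+\sigma_kI)g_k)$ if the denominator is positive, and $\alpha_{k,\rm cp}:=\theta_1/(\|B_k\|+\sigma_k)$ otherwise.
2. Either compute a step $s_k$ that decreases $m_k$ sufficiently, or find $d_k$ such that
$$d_k^T(B_k+\sigma_kI)d_k\le0,\qquad g_k^Td_k\le-\kappa_1\|g_k\|^2,\qquad\|d_k\|\le\kappa_2\|g_k\|.\tag{2.1}$$
In the second case, let $s_k$ be a positive multiple of $d_k$ that satisfies the Armijo-Goldstein conditions
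$$\rho_U\,g_k^Ts_k\le f(x_k+s_k)-f(x_k)\le\rho_L\,g_k^Ts_k.\tag{2.2}$$
3. If $\|s_k\|>\theta_2\|s_{k,\rm cp}\|$, replace $s_k$ with $s_{k,\rm cp}$.
4. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}:=x_k+s_k$. Otherwise, $x_{k+1}:=x_k$.
5. Pick $\sigma_{k+1}/\sigma_k$ in $[\gamma_3,1]$ if $\rho_k\ge\eta_2$, in $[1,\gamma_1]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1,\gamma_2]$ otherwise. Raise $\sigma_{k+1}$ to $\sigma_{\min}$ if necessary.

We measure sufficient decrease against the Cauchy step that appears in Step 3.

**Step Assumption 2.2.** *There is $0<\tau_0\le1$ such that, in the first case of Step 2,*
$$m_k(0)-m_k(s_k)\ge\tau_0\,(m_k(0)-m_k(s_{k,\rm cp})).$$

In [20], the comparison is always with the step length $\theta_1/(\|B_k\|+\sigma_k)$, which is less demanding. Truncated CG [22] and exact minimization of $m_k$ satisfy Step Assumption 2.2 with $\tau_0=1$. With any other solver, it suffices to keep the better of its output and $s_{k,\rm cp}$.

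## 3 Models and Secant Errors

Consider points $z_k$, nonzero steps $s_k$ and symmetric matrices $B_k$ for $0\le k<N$. Define
$$y_k:=\nabla f(z_k+s_k)-\nabla f(z_k),\qquad u_k:=\frac{s_k}{\|s_k\|},\qquad e_k:=\frac{y_k-B_ks_k}{\|s_k\|}.$$
The PSB update of Powell [18] is
$$B_{k+1}=B_k+e_ku_k^T+u_ke_k^T-(u_k^Te_k)u_ku_k^T.\tag{3.1}$$

We only need the components of the secant error $e_k$ along the current step and along the next one. Accordingly, let
$$c_k:=|u_k^Te_k|+L\|s_k\|^\beta\quad(k<N),\qquad b_k:=|u_{k+1}^Te_k|\quad(k<N-1).$$
Sums without limits run over all indices for which the summand is defined. The first quantity controls the error in the model.

**Lemma 3.1.** *For any symmetric $B_k$,*
$$\bigl|f(z_k+s_k)-f(z_k)-\nabla f(z_k)^Ts_k-\tfrac12s_k^TB_ks_k\bigr|\le\tfrac12c_k\|s_k\|^2.$$

*Proof.* Let $\psi(t):=f(z_k+ts_k)$. Integration by parts gives
$$\psi(1)-\psi(0)-\tfrac12(\psi'(0)+\psi'(1))=\int_0^1(\tfrac12-t)\bigl(\psi''(t)-\psi''(\tfrac12)\bigr)\,dt.$$
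The integral is at most $\frac14L\|s_k\|^{2+\beta}$ in absolute value. Moreover,
$$\tfrac12(\psi'(0)+\psi'(1))=\nabla f(z_k)^Ts_k+\tfrac12s_k^TB_ks_k+\tfrac12\|s_k\|^2u_k^Te_k.\qquad\square$$

The next lemma is our main tool. It compares the PSB matrices with an arbitrary sequence.

**Lemma 3.2.** *Let $\{B_k\}$ obey (3.1), let $H_0,\dots,H_{N-1}$ be symmetric, and set $v_k:=y_k/\|s_k\|-H_ku_k$. If*
$$V\ge\|B_0-H_0\|_*+\sum\|H_{k+1}-H_k\|_*\qquad\text{and}\qquad Z\ge\sum\|v_k\|,$$
*then $\sum|u_k^Te_k|\le V+3Z$ and $\sum b_k\le2V+5Z$.*

*Proof.* Set $H_N:=H_{N-1}$, $M_k:=B_k-H_k$ and $Q_k:=I-u_ku_k^T$. The linear map $\Phi_k(v):=vu_k^T+u_k(Q_kv)^T$ takes symmetric values, and (3.1) reads $B_{k+1}=B_k+\Phi_k(e_k)$. We have $\|\Phi_k(v)\|_*\le2\|v\|$ and $\Phi_k(M_ku_k)=M_k-Q_kM_kQ_k$. Because $e_k=v_k-M_ku_k$,
$$M_{k+1}=Q_kM_kQ_k+F_k,\qquad F_k:=\Phi_k(v_k)+H_k-H_{k+1}.$$

Define
$$W_0:=|M_0|,\qquad W_{k+1}:=Q_kW_kQ_k+|F_k|,\qquad a_k:=u_k^TW_ku_k.$$
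By induction, $W_k\succeq0$ and $-W_k\preceq M_k\preceq W_k$. In addition, $\operatorname{tr}W_{k+1}=\operatorname{tr}W_k-a_k+\|F_k\|_*$. Therefore,
$$\operatorname{tr}W_j+\sum_{k<j}a_k\le V+2Z\qquad(0\le j\le N).\tag{3.2}$$
The first claim follows from $|u_k^Te_k|\le a_k+\|v_k\|$.

For any vectors $v$ and $w$,
$$4|v^TM_kw|=\bigl|(v+w)^TM_k(v+w)-(v-w)^TM_k(v-w)\bigr|\le2v^TW_kv+2w^TW_kw.$$
We replace $(v,w)$ with $(tv,w/t)$ and take the infimum over $t>0$ to obtain
$$|v^TM_kw|\le(v^TW_kv)^{1/2}(w^TW_kw)^{1/2}.\tag{3.3}$$

Now write $u_{k+1}=(u_k^Tu_{k+1})u_k+Q_ku_{k+1}$. Because $Q_kW_kQ_k\preceq W_{k+1}$, we have $(Q_ku_{k+1})^TW_k(Q_ku_{k+1})\le a_{k+1}$. Thus (3.3) yields
$$b_k\le\|v_k\|+|u_{k+1}^TM_ku_k|\le\|v_k\|+a_k+\sqrt{a_ka_{k+1}}.$$
Summing and using (3.2) gives $\sum b_k\le Z+2(V+2Z)$. $\square$

We apply the lemma to Hessians that are held fixed over a distance $R$.

**Proposition 3.3.** *Let $\{B_k\}$ obey (3.1), and let the polygonal line through $x_0,z_0,\dots,z_{N-1}$ have length at most $\ell$. For any $R>0$,*
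$$\sum c_k\le V+4Z\qquad\text{and}\qquad\sum b_k\le2V+5Z,$$
*where $V:=\Delta_B+n_*L\ell R^{\beta-1}$ and $Z:=L\bigl(NR^\beta+\sum\|s_k\|^\beta\bigr)$.*

*Proof.* Let $\bar z_{-1}:=x_0$. Set $\bar z_k:=\bar z_{k-1}$ if $\|z_k-\bar z_{k-1}\|\le R$, and $\bar z_k:=z_k$ otherwise. Take $H_k:=\nabla^2f(\bar z_k)$.

The jumps of $\{\bar z_k\}$ have total length at most $\ell$. Each nonzero jump has length $t>R$, so that $t^\beta\le tR^{\beta-1}$. Hence $V$ is admissible in Lemma 3.2.

Because $\|z_k-\bar z_k\|\le R$ and $v_k=\int_0^1(\nabla^2f(z_k+ts_k)-H_k)u_k\,dt$, we have $\|v_k\|\le L(R^\beta+\|s_k\|^\beta)$. Hence $Z$ is admissible as well. Finally, the terms $L\|s_k\|^\beta$ in $c_k$ sum to at most $Z$. $\square$

**Corollary 3.4.** *Let $\{B_k\}$ obey (3.1) with $z_0=x_0$ and $z_{k+1}\in\{z_k,z_k+s_k\}$. If $\sum\|s_k\|\le P$, then*
$$\sum c_k\le\Delta_B+9T,\qquad\sum b_k\le2\Delta_B+12T,\qquad T:=L(n_*P)^\beta N^{1-\beta}.$$

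*Proof.* Take $\ell=P$ and $R=n_*P/N$ in Proposition 3.3. Then $V=\Delta_B+T$. By concavity, $\sum\|s_k\|^\beta\le P^\beta N^{1-\beta}$, so that $Z\le2T$. $\square$

For $\beta=1$, these are, up to $\Delta_B$, the sums that (1.2) would give with $\zeta=1$ and $C_H$ of order $n_*L$.

## 4 Structured Worst-Case Complexity

As in the analysis of [20, §7], $\mathcal S_{\le0}(\epsilon)$ consists of the successful iterations $k<k_\epsilon$ whose step comes from the line search and is not replaced in Step 3. Let
$$\kappa:=\kappa_1/\kappa_2,\qquad\kappa_p:=\min\bigl(\rho_L\kappa,\ \eta_1\tau_0/(2\theta_2)\bigr).$$

**Theorem 4.1.** *Let $\beta=1$ and let Step Assumption 2.2 hold. In Algorithm 1, let $B_0$ be any symmetric matrix. Apply (3.1) with $z_k=x_k$ after each successful iteration, and keep $B_k$ otherwise. Then*
$$|\mathcal S_{\le0}(\epsilon)|\le\frac{1}{\kappa\sqrt{2\rho_L(1-\rho_U)}}\left(3\sqrt{\frac{n_*L}{\kappa_p}}\;\frac{\Delta_f}{\epsilon^{3/2}}+\frac{\sqrt{\Delta_B\Delta_f}}{\epsilon}\right).$$

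*Proof.* Fix a finite $j\le k_\epsilon$. Let $\mathcal S$ be the set of successful iterations $k<j$, and let $\mathcal N:=\mathcal S\cap\mathcal S_{\le0}(\epsilon)$. It suffices to bound $|\mathcal N|$, and we may assume that $\mathcal N\ne\varnothing$.

We first bound the length of the path. For $k\in\mathcal N$, (2.1) gives $-g_k^Ts_k\ge\kappa\|g_k\|\|s_k\|$. By (2.2),
$$f(x_k)-f(x_{k+1})\ge\rho_L\kappa\epsilon\|s_k\|.\tag{4.1}$$
For both values of $\alpha_{k,\rm cp}$, we have $m_k(0)-m_k(s_{k,\rm cp})\ge\frac12\|g_k\|\|s_{k,\rm cp}\|$. Thus, for $k\in\mathcal S\setminus\mathcal N$, Step Assumption 2.2 and Step 3 yield
$$f(x_k)-f(x_{k+1})\ge\eta_1\bigl(m_k(0)-m_k(s_k)\bigr)\ge\frac{\eta_1\tau_0}{2\theta_2}\,\epsilon\|s_k\|.$$
Hence $\sum_{k\in\mathcal S}\|s_k\|\le\Delta_f/(\kappa_p\epsilon)$. Corollary 3.4, applied to the successful iterations, gives
$$\sum_{k\in\mathcal S}c_k\le\Delta_B+\frac{9n_*L\Delta_f}{\kappa_p\epsilon}.\tag{4.2}$$

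Now let $k\in\mathcal N$. The first inequality of (2.2), the fact that $s_k^TB_ks_k\le0$, and Lemma 3.1 imply
$$(1-\rho_U)\kappa\epsilon\|s_k\|\le f(x_k+s_k)-f(x_k)-g_k^Ts_k\le\tfrac12c_k\|s_k\|^2.$$
We insert the resulting lower bound on $\|s_k\|$ into (4.1) and obtain
$$f(x_k)-f(x_{k+1})\ge2\rho_L(1-\rho_U)\kappa^2\epsilon^2/c_k.$$
By the Cauchy-Schwarz inequality,
$$|\mathcal N|^2\le\Bigl(\sum_{k\in\mathcal N}\frac1{c_k}\Bigr)\Bigl(\sum_{k\in\mathcal N}c_k\Bigr)\le\frac{\Delta_f}{2\rho_L(1-\rho_U)\kappa^2\epsilon^2}\sum_{k\in\mathcal S}c_k.$$
The result follows from (4.2). $\square$

Theorem 4.1 also dispenses with the restriction $\rho_U<\kappa_1/\kappa_2$ of [20]. It does rely on the safeguard of Step 3, and its constant grows like $\sqrt{\theta_2}$.

## 5 Slow Convergence of Algorithm 1 with PSB Updates

The following example plays the role of that in [20, §9] for PSB matrices. As there, $f$ and $\sigma_0$ depend on $\epsilon$.

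**Proposition 5.1.** *Let $\sigma_{\min}=0$, $\eta_1<\rho_U$ and $\kappa_1\le1\le\kappa_2$. For all small $\epsilon$, there is a run covered by Theorem 4.1 with $n=1$, $\Delta_B=0$, and $L$ and $\Delta_f$ bounded independently of $\epsilon$, for which $|\mathcal S_{\le0}(\epsilon)|\ge\epsilon^{-3/2}$.*

*Proof.* Fix $\bar\rho\in(\max(\rho_L,\eta_1),\rho_U)$ and let $\epsilon\le1$. Set $h:=\sqrt\epsilon$, $N:=\lceil\epsilon^{-3/2}\rceil$, $\sigma_0:=\epsilon^3$, $x_0:=0$, $B_0:=-\sigma_0$, and
$$f(x):=-2\bar\rho\epsilon x-(1-\bar\rho)\frac{\epsilon h}{\pi}\sin\frac{2\pi x}{h}-\tfrac12\sigma_0x^2+\operatorname{dist}(x,[0,Nh])^3.$$
Then $f''(0)=B_0$, and $f''$ is Lipschitz continuous with constant $8\pi^2+6$. With $t:=\operatorname{dist}(x,[0,Nh])$, we have $|x|\le2/\epsilon+t$. Hence $f(x)\ge t^3-t^2-2t-9$, which bounds $\Delta_f$.

Suppose that $k<N$, $x_k=kh$ and $\sigma_k=-B_k=\sigma_0$. Then $g_k=-2\epsilon-\sigma_0kh$, and $d_k=-g_k$ satisfies (2.1). Take $s_k=h$. Uniformly in $k$, both $-g_ks_k$ and $\varphi_k(0)-\varphi_k(s_k)$ equal $2\epsilon h(1+O(\epsilon))$, while the actual decrease is $2\bar\rho\epsilon h(1+O(\epsilon))$.

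For small $\epsilon$, (2.2) therefore holds and $\rho_k\ge\eta_1$. The step is not replaced, because $|s_{k,\rm cp}|\ge\theta_1\epsilon^{-2}>h$. The choice $\sigma_{k+1}=\sigma_k$ is admissible, and (3.1) gives $B_{k+1}=y_k/s_k=-\sigma_0$. The claim follows by induction. $\square$

## 6 A Variant with the Same Bound on All Iterations

A positive-curvature step can be short and still leave a large gradient. When that happens, the new gradient consists largely of the secant error. If the *next* step follows that gradient, $b_k$ is large, and Corollary 3.4 limits how often this can occur. We therefore take the Cauchy step after an ineffective quasi-Newton step, rather than in its place.

**Algorithm 2.** Choose $0<\eta<1$, $x_0$, $B_0=B_0^T$ and $\sigma_0>0$. For $k=0,1,\dots$, while $g_k\neq0$:

1. Set $\omega_k:=\min_{j\le k}\|g_j\|$ and $\delta_k:=\omega_k/\sigma_k$.
2. If $k\ge1$ and iteration $k-1$ stalled, iteration $k$ is a *Cauchy iteration*: let $s_k$ minimize $m_k$ over $\{-tg_k\mid0\le t\le\delta_k/\|g_k\|\}$. Otherwise, it is *regular*: find $d_k\ne0$ with $g_k^Td_k\le0$ of one of the following two kinds.
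   - (a) $\|(B_k+\sigma_kI)d_k+g_k\|\le\omega_k/8$ and $m_k(d_k)\le m_k(0)$. Set $s_k:=\min(1,\delta_k/\|d_k\|)\,d_k$.
   - (b) $d_k^T(B_k+\sigma_kI)d_k\le0$. Set $s_k:=\delta_kd_k/\|d_k\|$.
3. Set $x_{k+1}:=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}:=x_k$ otherwise. In both cases, apply (3.1) with $z_k=x_k$.
4. A regular iteration with $\rho_k\ge\eta$ is *long* if $\|s_k\|\ge\delta_k/8$. If it is not long, it is *contracting* when $\|g_{k+1}\|\le3\omega_k/8$, and *stalled* otherwise.
5. Set $\sigma_{k+1}:=\sigma_k/2$ after a long or contracting iteration, and $\sigma_{k+1}:=2\sigma_k$ after any other.

Each iteration evaluates $f$ and $\nabla f$ once. In exact arithmetic, truncated CG returns a direction of kind (a) or (b). Directions need not be gradient related.

Several ingredients are borrowed. The running minimum $\omega_k$ is used in [27], and the new gradient enters the assessment of a step in [10]. Updating at rejected steps is classical [3, 19]. Powell's original method [18] also inserts special steps to improve $B_k$, chosen there for linear independence.

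Every step satisfies $0<\|s_k\|\le\delta_k$ and $m_k(s_k)\le m_k(0)$. In case (a), the latter holds because $g_k^Td_k\le0$ implies $m_k(td_k)-m_k(0)\le t^2(m_k(d_k)-m_k(0))$ for $0\le t\le1$. Consequently,
$$\varphi_k(0)-\varphi_k(s_k)\ge\tfrac12\sigma_k\|s_k\|^2,\tag{6.1}$$
and $\{f(x_k)\}$ is nonincreasing. In the next two lemmas, sums run over the first $N$ iterations.

**Lemma 6.1.** *Every long iteration satisfies $f(x_k)-f(x_{k+1})\ge\eta\omega_k\delta_k/128$, and*
$$\sum\delta_k\le4\delta_0+5\sum_{k\ \mathrm{long}}\delta_k.$$

*Proof.* The first claim follows from (6.1), $\|s_k\|\ge\delta_k/8$ and $\sigma_k\delta_k=\omega_k$.

The ratio $\delta_{k+1}/\delta_k$ is at most $2$ after a long iteration, at most $3/4$ after a contracting one, and at most $1/2$ otherwise. Thus
$$\sum\delta_k\le\delta_0+\tfrac34\sum\delta_k+\tfrac54\sum_{k\ \mathrm{long}}\delta_k.\qquad\square$$

**Lemma 6.2.** *We have*
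$$\sum\sigma_k\le2\sigma_0+\frac{3}{1-\eta}\sum c_k+9\sum b_k.$$

*Proof.* Let $\mathcal D$ be the set of $k<N-1$ with $\sigma_{k+1}=2\sigma_k$. Step 5 gives $\sum\sigma_k\le\sigma_0+\frac12\sum\sigma_k+\frac32\sum_{k\in\mathcal D}\sigma_k$, that is,
$$\sum\sigma_k\le2\sigma_0+3\sum_{k\in\mathcal D}\sigma_k.\tag{6.2}$$
There are three kinds of indices in $\mathcal D$.

If $k$ is regular and $\rho_k<\eta$, then (6.1) and Lemma 3.1 yield
$$\tfrac12(1-\eta)\sigma_k\|s_k\|^2\le f(x_k+s_k)-\varphi_k(s_k)\le\tfrac12c_k\|s_k\|^2.$$
Hence $\sigma_k\le c_k/(1-\eta)$.

If $k$ is stalled, then $\sigma_k\|s_k\|<\omega_k/8$, and $s_k=d_k$ is of kind (a). Therefore $\|g_k+B_ks_k\|\le\omega_k/4$. The step is accepted, so $\|s_k\|e_k=g_{k+1}-(g_k+B_ks_k)$. The next iteration has $u_{k+1}=-g_{k+1}/\|g_{k+1}\|$. Thus
$$b_k\|s_k\|\ge\|g_{k+1}\|-\omega_k/4>\omega_k/8>\sigma_k\|s_k\|,$$
and $\sigma_k\le b_k$.

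If $k$ is a Cauchy iteration, then $k-1$ is stalled and $\sigma_k=2\sigma_{k-1}\le2b_{k-1}$.

Inserting the three bounds into (6.2) completes the proof. $\square$

**Theorem 6.3.** *Let $P:=4\|g_0\|/\sigma_0+640\Delta_f/(\eta\epsilon)$. For every $\epsilon>0$, Algorithm 2 satisfies*
$$k_\epsilon\le\max\left\{P\left(\frac{270\,n_*^\beta L}{(1-\eta)\epsilon}\right)^{\frac1{1+\beta}},\ \left(\frac{42(\sigma_0+\Delta_B)P}{(1-\eta)\epsilon}\right)^{\frac12}\right\}.$$
*In particular, as $\epsilon\to0$,*
$$k_\epsilon=O\Bigl(n_*^{\frac\beta{1+\beta}}L^{\frac1{1+\beta}}\Delta_f\,\epsilon^{-\frac{2+\beta}{1+\beta}}+\sqrt{(\sigma_0+\Delta_B)\Delta_f}\;\epsilon^{-1}\Bigr),$$
*with a constant that depends only on $\eta$.*

*Proof.* Let $1\le N\le k_\epsilon$ be finite, so that $\sigma_k\delta_k=\omega_k>\epsilon$ for $k<N$. Lemma 6.1 gives $\sum\|s_k\|\le\sum\delta_k\le P$. By the Cauchy-Schwarz inequality, Lemma 6.2 and Corollary 3.4,
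$$N^2\epsilon\le\Bigl(\sum\delta_k\Bigr)\Bigl(\sum\sigma_k\Bigr)\le\frac{P}{1-\eta}\Bigl(21(\sigma_0+\Delta_B)+135L(n_*P)^\beta N^{1-\beta}\Bigr).$$
One of the two terms on the right contributes at least $N^2\epsilon/2$. Solving for $N$ in each case gives the bound. $\square$

Lemmas 6.1 and 6.2 do not use (3.1). If $\beta=1$ and the $B_k$ are arbitrary matrices that satisfy (1.2) at every iteration, then $b_k$ and $c_k$ are at most $C_H\|s_k\|^\zeta+2L\|s_k\|$. The same proof then gives $k_\epsilon=O(\epsilon^{-(2+\zeta)/(1+\zeta)})$, in line with the known results for exact Hessians.

The local analysis of [20, §10] also assumes (1.2). Algorithm 2 converges superlinearly without it.

**Theorem 6.4.** *Let $\beta=1$. Suppose that Algorithm 2 generates an infinite sequence $x_k\to x_\star$, where $\nabla f(x_\star)=0$ and $H_\star:=\nabla^2f(x_\star)\succ0$. Suppose also that the residuals in case (a) are $o(\omega_k)$. Then $\|x_{k+1}-x_\star\|=o(\|x_k-x_\star\|)$.*

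*Proof.* Let $\phi_k:=(f(x_k)-f(x_\star))^{1/2}$. Both $\|g_k\|$ and $\|x_k-x_\star\|$ are $\Theta(\phi_k)$. Because $\{\phi_k\}$ is nonincreasing and tends to zero, $\omega_k=\Theta(\phi_k)$ as well.

By Lemma 6.1, long iterations satisfy $\delta_k=O((\phi_k^2-\phi_{k+1}^2)/\phi_k)=O(\phi_k-\phi_{k+1})$. The same lemma then shows that $\sum_{k\ge0}\delta_k<\infty$. Corollary 3.4 and Lemma 6.2 imply that $c_k\to0$ and $\sigma_k\to0$.

Now take $H_k=\nabla^2f(x_k)$ in the proof of Lemma 3.2. Then $v_k\to0$, and $V$ and $Z$ can be chosen independently of $N$. By (3.2), $a_k\to0$ and $\operatorname{tr}W_k$ is bounded. By (3.3),
$$\|e_k\|\le\|v_k\|+(a_k\operatorname{tr}W_k)^{1/2}\to0.$$

On regular iterations, $d_k$ is parallel to $s_k$, so $(B_k+\sigma_kI)d_k=H_\star d_k+o(\|d_k\|)$. This excludes case (b) for large $k$. The condition on the residuals then gives $\|d_k\|=\Theta(\omega_k)$ and $g_k=-H_\star d_k+o(\|d_k\|)$. Since $\omega_k=\sigma_k\delta_k=o(\delta_k)$, eventually $s_k=d_k$.

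The predicted decrease is therefore $\frac12s_k^TH_\star s_k+o(\|s_k\|^2)$, and Lemma 3.1 gives $\rho_k\to1$ along regular iterations. Hence $g_{k+1}=g_k+H_\star s_k+o(\|s_k\|)=o(\omega_k)$. Every late regular iteration is thus contracting, and is followed by a regular one. Cauchy iterations are never consecutive, so all late iterations are regular, and the result follows. $\square$

## 7 A Variant with Momentum

We now assume that $L$, $\beta$, $n_*$ and $\epsilon$ are known, and reduce the dependence on $n_*$. The outer scheme combines known devices: restarted momentum with averaging [13, 15], gradients evaluated at midpoints [7, 12], and a relative error test of hybrid proximal type [17]. Proposition 3.3 supplies the bound on the number of rejected steps. Set
$$K:=\bigl\lceil n_*^{\beta/(2+\beta)}\bigr\rceil,\qquad h:=\Bigl(\frac{\epsilon}{160L}\Bigr)^{\frac1{1+\beta}},\qquad\delta:=\frac hK,\qquad\sigma:=\frac{K^2\epsilon}{h}.$$

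**Algorithm 3.** Set $x:=x_0$, $p:=0$ and $B:=B_0=B_0^T$, and begin a *cycle*. Repeat:

1. Set $z:=x+p$, and return $z$ if $\|\nabla f(z)\|\le\epsilon$. Let $s$ minimize $\nabla f(z)^Ts+\frac12s^T(B+\sigma I)s$ over $\|s\|\le\delta$. Set $w:=z+s$ and $e:=(\nabla f(w)-\nabla f(z)-Bs)/\|s\|$.
2. If $\|e\|>\sigma/4$, the iteration is *unsuccessful*. Apply (3.1) twice at the point $z$, first with the step $s$ and then with the step $\delta e/\|e\|$.
3. Otherwise, the iteration is *successful*. Set $x\leftarrow2w-x$ and $p\leftarrow p-\nabla f(w)/\sigma$.
   - If $\|s\|=\delta$ or $\|p\|>\delta/4$, set $p\leftarrow0$ and begin a new cycle.
   - If not, and the cycle now has $K$ successful iterations, return the mean $\bar w$ of their points $w$.

In Step 1, $\|p\|\le\delta/4$ and $s\ne0$. Moreover, $(B+(\sigma+\lambda)I)s=-\nabla f(z)$ for some $\lambda\ge0$, with $\lambda=0$ if $\|s\|<\delta$.

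**Lemma 7.1.** *Algorithm 3 begins at most $J:=1+20\Delta_f/(\epsilon h)$ cycles, and any point that it returns has gradient norm at most $\epsilon$.*

*Proof.* Consider a successful iteration. Let $x^+$ and $p^+$ be the updated vectors before any reset, and let
$$g:=\nabla f(w)=-(\sigma+\lambda)s+\|s\|e.$$
We have $x=w-(p+s)$ and $x^+=w+(p+s)$, with $\|p+s\|\le5\delta/4$. In the Taylor expansions of $f(x^+)$ and $f(x)$ about $w$, the quadratic terms agree. Therefore
$$f(x^+)-f(x)\le2g^T(p+s)+L\|p+s\|^{2+\beta}\le2g^T(p+s)+2L\delta^{2+\beta}.\tag{7.1}$$

If $\|s\|<\delta$, then $\lambda=0$ and
$$2g^T(p+s)+\sigma\|p^+\|^2-\sigma\|p\|^2=2g^Ts+\frac{\|g\|^2}{\sigma}=\frac{\|g+\sigma s\|^2-\sigma^2\|s\|^2}{\sigma}\le0.$$
By (7.1), $f(x)+\sigma\|p\|^2$ then increases by at most $2L\delta^{2+\beta}$.

If $\|s\|=\delta$, then $s^T(p+s)\ge\frac34\delta^2$, and
$$g^T(p+s)\le-\tfrac34\sigma\delta^2+\tfrac5{16}\sigma\delta^2=-\tfrac7{16}\sigma\delta^2.$$

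A cycle starts with $p=0$ and has at most $K$ successful iterations, all but the last of which have $\|s\|<\delta$. If it ends with a reset, then $\|s\|=\delta$ or $\sigma\|p^+\|^2>\sigma\delta^2/16$ at the last one. In both cases, the decrease in $f$ over the cycle is at least
$$\frac{\sigma\delta^2}{16}-2KL\delta^{2+\beta}\ge\frac{\epsilon h}{16}-2Lh^{2+\beta}=\frac{\epsilon h}{20}.$$
This bounds the number of cycles.

Suppose finally that $\bar w$ is returned as the mean of $w_1,\dots,w_K$. The updates of $p$ give
$$\Bigl\|\frac1K\sum_i\nabla f(w_i)\Bigr\|=\frac{\sigma\|p^+\|}{K}\le\frac\epsilon4.$$
The $w_i$ lie on a polygonal line of length at most $5h/2$, so $\|w_i-\bar w\|\le5h/2$. When each $\nabla f(w_i)$ is expanded about $\bar w$, the linear terms sum to zero. Hence $\|\nabla f(\bar w)\|\le\epsilon/4+L(5h/2)^{1+\beta}\le\epsilon$. $\square$

**Theorem 7.2.** *Algorithm 3 returns a point with gradient norm at most $\epsilon$ after at most $4KJ+48\Delta_B/\sigma$ gradient evaluations. If $B_0$ is computed by finite differences, the total is*
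$$O\Bigl(n+n_*^{\frac{\beta}{2+\beta}}L^{\frac1{1+\beta}}\Delta_f\,\epsilon^{-\frac{2+\beta}{1+\beta}}\Bigr),$$
*with an absolute constant.*

*Proof.* By Lemma 7.1, there are at most $KJ$ successful iterations. Each moves $x$ by at most $5\delta/2$ and, after any reset, $p$ by at most $\delta/2$. The points $z$ therefore lie in order on a polygonal line from $x_0$ of length at most $\ell:=3Jh$.

Consider the first $U$ unsuccessful iterations. They perform $2U$ consecutive PSB updates with steps of length at most $\delta$. The first update of each pair has $b_k=\|e\|>\sigma/4$.

We apply Proposition 3.3 with $R:=K^{2/\beta}h\ge\delta$, for which $LR^\beta=\sigma/160$. Because $n_*K^{-2/\beta}\le K$,
$$Z\le\frac{U\sigma}{40},\qquad V\le\Delta_B+\frac{3KJ\sigma}{160}.$$
Thus $U\sigma/4\le2V+U\sigma/8$, which gives $U\le16\Delta_B/\sigma+\frac3{10}KJ$.

The algorithm therefore terminates, after at most $2KJ+3U+1\le4KJ+48\Delta_B/\sigma$ gradient evaluations.

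A symmetrized forward-difference Hessian with increment $t$ costs $n+1$ gradients and has $\Delta_B\le nLt^\beta$. Choosing $t$ so that $nLt^\beta\le\sigma$ gives the second claim. $\square$

## 8 Discussion

For PSB matrices, the accuracy that the structured analysis of [20] assumes can be derived, on average, from the update itself. With a Cauchy step after each stalled iteration, positive-curvature steps obey the same bound as nonpositive-curvature steps. The exponent of $\epsilon$ is then that of optimal second-order methods.

The results have several limitations.

- We assume Hölder or Lipschitz continuity of $\nabla^2f$, whereas [20, §7] assumes only bounds on Taylor remainders along the steps.
- Theorem 4.1 does not bound the positive-curvature steps of Algorithm 1. Our bounds on all iterations concern the two variants.
- The bounds depend on $n_*$ and $\Delta_B$. Some dependence on the dimension is unavoidable in a bound on all iterations, because deterministic first-order methods need $\Omega(\epsilon^{-7/4})$ queries in high dimension when $\beta=1$ [25].
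- PSB stores a dense matrix, and we report no numerical experiments.

We do not know whether a parameter-free monotone method can attain the factor $n_*^{\beta/(2+\beta)}$, or whether Lemma 3.2 has an analogue for the unmodified SR1 update or for limited-memory updates.
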